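# How Deep Must a Statistical Solver Be? Matching Bounds for Continuously Solvable Systems with Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds, from above and below, the number of message passing updates that a Deep Statistical Solver (DSS) needs to make its expected loss small. The setting is a fixed network with identifiable nodes, a loss made of squared local residuals that are Lipschitz in the data, and data that are Gaussian or a Lipschitz image of a Gaussian. We prove that continuity of a minimizer is then enough for a shallow solver to exist. For instance, every continuously solvable square system of local equations on a planar network, with isotropic Gaussian right-hand side, is solved to relative expected loss $\varepsilon$ by a DSS with $O(1/\varepsilon)$ updates. The constant is absolute: size, diameter, conditioning and nonlinearity play no role. The proof applies Gromov's waist theorem to the solution map. On every connected graph of bounded degree, linear systems give a lower bound that matches up to constant factors in loss and depth. We also give a size-independent sample bound for fitting these solvers without solutions, show that imitation at the same depth fails on the Poisson equation, and obtain size-independent solvers for periodic systems and for odd systems on doubling graphs.

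## 1 Introduction

Many simulation tasks solve the same system of local equations again and again, with new data each time. Donon et al. [1] formalized this as a Statistical Solver Problem (SSP): find one solver that minimizes the expected violation of the equations over a distribution of instances. Their Deep Statistical Solver is a Graph Neural Network trained on that objective, without any example of a solution. They proved that a unique, continuous minimizer can be approximated uniformly using $\Delta+2$ updates, where $\Delta$ bounds the diameter. They left open how the approach compares with other solvers, and where its limits lie.

The diameter cannot be avoided in general if the goal is to reproduce the solution (see also [2]). However, the SSP only asks for a small expected loss, and the interest of a DSS on a large network depends on reaching it with far fewer updates.

Existing guarantees of this kind need quantitative control of the system. Networks that emulate iterative methods have a depth that grows like the square root of a condition number, both for positive definite systems [3] and for DC power flow [4]. Decay of sensitivity in nonlinear programs requires uniform second-order conditions [5]. A third approach cuts the graph into small pieces and ignores the interactions across the cut [6, 7]. Its error is proportional to the largest value of a local term. For equations, that value grows with the coefficients and the range of the states, and is often infinite.

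Our first contribution is to show that none of this control is needed (Theorem 1). Consider a system with a continuous solution and standard Gaussian right-hand side. Then *any $m$ unknowns can be frozen at values that do not depend on the instance, at an expected loss of at most $m$*. For a linear system this is a rank count. We show that the same bound holds for all such nonlinear systems, as a consequence of Gromov's waist theorem [8]. Freezing the boundaries of a partition then gives a shallow DSS.

Our second contribution is a converse on every graph of bounded degree (Theorem 2). It identifies the worst-case loss at a given depth with a combinatorial invariant of the network. The third contribution concerns training without solutions, the failure of imitation, and generalization across sizes.

Section 2 fixes the setting and Section 3 describes the solver. Section 4 states the two main theorems. Section 5 deals with training and super-generalization, and Section 6 concludes. Complete proofs are in the appendices.

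## 2 Definitions and Problem Statement

### 2.1 Notations and Definitions

**Network.** Let $\Gamma$ be a connected graph on $V=[n]$, and let $\mathrm{Ball}(i,k)$ be the set of nodes within distance $k$ of $i$. For $S\subseteq V$, let $\mathcal N(S)$ be the set of nodes outside $S$ with a neighbor in $S$, and let $\mathcal N[S]=S\cup\mathcal N(S)$. Diameters of subsets are measured in $\Gamma$. The graph is *$\lambda$-doubling* if $|\mathrm{Ball}(i,2s+1)|\le\lambda|\mathrm{Ball}(i,s)|$ for all $i$ and $s$.

**States, data and loss.** Node $i$ has a state $U_i\in\Omega$, where $\Omega\subseteq\mathbb R^{d_U}$ is a product of closed intervals, bounded or not. It also has data $\xi_i\in\mathbb R^p$. The loss is
$$\ell(U,\xi)=\sum_{i\in V} r_i(U_{\mathcal N[i]},\xi_i)^2 ,\tag{1}$$
where each residual $r_i\ge0$ is continuous, and 1-Lipschitz in $\xi_i$. Nothing beyond continuity is assumed about its dependence on $U$.

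The main example is a system of local equations $F(U)=\xi$, with $r_i=\|F_i(U)-\xi_i\|$. Both losses of [1] have the form (1). For linear systems the data are the right-hand side, and for AC power flow they are the injections and the scaled voltage setpoints.

**Interaction Graphs.** An instance is given to a DSS as $G=(n,A,B)$. Here $A$ is fixed, with underlying graph $\Gamma$, and $B_i=(c_i,\xi_i)$, where the identifiers $c_i\in\mathbb R$ are distinct and do not change between instances. This is stronger than the separability hypothesis of [1]. It describes repeated solves on a known network. Coefficients that vary between instances are counted as data.

**Interface number.** The *interface* of a partition of $V$ is the set of nodes with a neighbor in another piece. Let $\iota_k(\Gamma)$ be the smallest size of the interface of a partition whose pieces have diameter at most $k$.

### 2.2 Problem Statement

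Let $\xi$ have a law $\mathcal D$ with finite second moment. A *$k$-local solver* is a measurable map $\xi\mapsto U$ such that each $U_i$ depends only on the data in $\mathrm{Ball}(i,k)$. It may be tailored to $\Gamma$, $\ell$ and $\mathcal D$ in any way. Put
$$L_k=\inf_{k\text{-local}}\mathbb E\,\ell(U(\xi),\xi),\qquad L_*=\mathbb E\inf_U\ell(U,\xi).$$
Randomized solvers cannot go below $L_k$, since one can condition on their randomness. The question is how fast $L_k$ approaches $L_*$, and whether a DSS achieves that rate.

## 3 Frozen-Interface Solver Architecture

**Freezing the interface.** Take a partition with interface $X$, and fix the interface states at $y\in\Omega^X$. The residuals of a piece $C$ then involve only $y$, the data $\xi_C$ and the free states on $C\setminus X$. Define
$$\varphi_C(y,\xi_C)^2=\inf_{U:\,U_X=y}\ \sum_{i\in C}r_i(U_{\mathcal N[i]},\xi_i)^2 .$$
Different pieces have disjoint sets of free states. Hence
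$$\Phi(y,\xi)^2:=\inf_{U:\,U_X=y}\ell(U,\xi)=\sum_C\varphi_C(y,\xi_C)^2 .\tag{2}$$
We write $R(y)=\mathbb E\,\Phi(y,\xi)^2$.

This splitting is the one used in domain decomposition [11], where $y$ is computed anew for every instance by a global solve. Here $y$ is a parameter of the model, and is the same for all instances.

**Implementation as a DSS.** A DSS starts from $H^0=0$, performs updates that include those of the form
$$H_i^{t}=H_i^{t-1}+\Psi^t\Big(H_i^{t-1},B_i,\sum_{j\sim i}M^t(H_i^{t-1},A_{ij},H_j^{t-1})\Big),$$
and applies one decoder to every node [1, Eq. (5)–(9)]. We take all blocks to be ReLU networks of unrestricted size. A DSS with $k+1$ updates is $k$-local.

**Property 1.** *If the pieces have diameter at most $k$, then for every $y$ and $\eta>0$ some DSS with $k+1$ updates has expected loss at most $R(y)+\eta$.*

The proof is in Appendix A.1. Each piece rounds its data and reads its state from a table. The size of the table depends on the rounding of the data, and not on the difficulty of the equations.

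## 4 Continuity Is Enough for a Shallow Solver

**Hypotheses.** We use the two following hypotheses.

- *Gaussian-like data.* $\xi=T(Z)$, where $Z$ is standard Gaussian in some $\mathbb R^q$ and $T$ is $\sigma$-Lipschitz.
- *Continuous minimizer.* There is a continuous map $U^*:T(\mathbb R^q)\to\Omega^n$ such that $U^*(\xi)$ minimizes $\ell(\cdot,\xi)$.

The problem is *exact* if, in addition, $\ell(U^*(\xi),\xi)=0$ on $T(\mathbb R^q)$.

The first hypothesis covers Gaussians with any mean and covariance at most $\sigma^2I$. It also covers uniform laws on boxes with sides at most $\sqrt{2\pi}\,\sigma$.

The second is the hypothesis of [1, Corollary 1] without uniqueness. Dropping uniqueness matters for the AC power flow loss, which is invariant under a common shift of the phases. By invariance of domain, the hypothesis holds for $F(U)=\xi$ whenever $F$ is a continuous bijection of $\mathbb R^{pn}$.

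**Theorem 1.** *Assume both hypotheses. Take any partition, with interface $X$, and put $m=d_U|X|$. There is $y\in\Omega^X$ such that*
$$\sqrt{R(y)}\le\sqrt{L_*}+2\sigma\sqrt m .$$
*If the problem is exact, $y$ can be chosen so that $\Phi(y,\xi)^2$ is stochastically dominated by $\sigma^2\chi^2_m$. In particular $R(y)\le\sigma^2m$, and*
$$L_k\le\sigma^2d_U\,\iota_k(\Gamma)\quad\text{for all }k.\tag{3}$$

**Sketch of the proof** (see Appendix A.2). The interface values of the minimizer form a continuous map from Gaussian space to $\mathbb R^m$. By the waist theorem, one fiber of this map lies within distance about $\sqrt m$ of a typical point. So a typical instance is close to another instance whose minimizer has interface values exactly $y$. That minimizer may be very far from the true one. It nevertheless has a small residual, because residuals are Lipschitz in the data. By (2), the pieces can do at least as well without communicating.

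**Corollary 1.** *Assume both hypotheses and let $0<\varepsilon<1$. If the problem is exact, some DSS has expected loss at most $\varepsilon\sigma^2d_Un$ and uses*

1. *$O(1/\varepsilon)$ updates if $\Gamma$ is planar, or excludes a fixed minor;*
2. *$O(\lambda/\varepsilon)$ updates if $\Gamma$ is $\lambda$-doubling;*
3. *$O(D\log n/\varepsilon)$ updates if $\Gamma$ has maximum degree $D$ and $n\ge2$.*

*The constants are absolute, apart from the dependence on the excluded minor. Without exactness, the same depths give expected loss at most $(\sqrt{L_*}+2\sigma\sqrt{\varepsilon d_Un})^2$.*

For a square system $F(U)=\xi$ with $\xi\sim\mathcal N(\mu,\sigma^2I)$, the best output that ignores the data has loss $\sigma^2d_Un$. So $\varepsilon$ is a relative loss.

The next theorem shows that no other use of message passing does essentially better in the worst case, whatever the network.

**Theorem 2.** *Let $\Gamma$ be any connected graph of maximum degree $D\ge1$, and let $k\ge0$. There is a strictly diagonally dominant matrix $A$ with underlying graph $\Gamma$ such that, for $\ell=\|AU-\xi\|^2$ and standard Gaussian $\xi$,*
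$$L_k\ge\frac{\iota_{2k}(\Gamma)}{400D^2}.$$
*Consequently, over all exact problems on $\Gamma$ with $d_U=p=1$ and standard Gaussian data,*
$$\frac{\iota_{2k}(\Gamma)}{400D^2}\ \le\ \sup L_k\ \le\ \iota_k(\Gamma).$$

**Sketch of the proof** (see Appendix A.4). Linear programming duality turns the absence of a good partition into node weights that expand on all sets of small diameter. We round these weights to a large set of terminals that satisfies Hall's condition in every ball. For a generic matrix, the equation of a terminal is then locally a combination of non-terminal equations. After the terminal rows are scaled down, each terminal costs a local solver almost one unit of loss.

On the $s\times s$ grid with $s>2k+1$, every row splits into at least $s/(2k+1)$ runs, each containing an interface node. So $\iota_{2k}\ge n/(2k+1)$, and the order $1/\varepsilon$ is optimal on large grids. On a 3-regular graph of girth greater than $4k+1$, pieces of diameter $2k$ induce forests. At least $n/2$ edges are then cut, so $\iota_{2k}\ge n/3$. Such graphs exist with $k$ of order $\log n$, so the logarithm in Corollary 1 is needed.

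Two features of the setting cannot simply be dropped (proof in Appendix B.1).

**Property 2.** *Consider the path on $n>2k+1$ nodes, with independent data uniform on $[-1,1]$, so that the total variance is $n/3$. Let $\eta>0$.*

1. *Existence of solutions is not enough. For some loss (1), every instance has a state of zero loss, and yet $L_k\ge(1-\eta)n/3$.*
2. *The solver must be fitted to the system. There are two exact problems that differ only in $r_1$, such that any algorithm whose output at node $n$ does not depend on $r_1$ has expected loss at least $(1-\eta)n/3$ on one of them.*

For each problem in the second item, (3) gives $L_k=O(n/k)$. Knowing the system in advance therefore gives an unbounded advantage over methods that only discover it locally.

**Discussion.** Theorem 1 bounds the objective of the SSP, and not the distance to $U^*$. It is informative when the variance of the data is spread over many more than $m$ directions. It says little about data driven by a few global parameters, such as the Poisson dataset of [1]. Finally, the good value $y$ is found topologically. The argument does not show that the interface values of a sample solution would work, and continuous maps can have many small fibers [19].

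## 5 Training and Super-Generalization

### 5.1 Training without solutions

Given independent instances $\xi^1,\dots,\xi^N$, the training loss is $\hat R(y)=\frac1N\sum_t\Phi(y,\xi^t)^2$. It involves no solution of the full system.

**Theorem 3.** *Suppose that the pieces have at most $K$ nodes, and that $\mathbb E\|\xi_i-\mathbb E\xi_i\|^4\le\kappa^4$ for all $i$. For every $\delta>0$ there is $N_0$, depending only on $pK$ and $\delta$, such that for $N\ge N_0$, with probability at least $1-\delta$,*
$$\sup_y\Big|\sqrt{R(y)}-\sqrt{\hat R(y)}\Big|\le\delta\kappa\sqrt n .$$

Any minimizer of $\hat R$ therefore achieves the bounds of Theorem 1 on $\sqrt R$, up to $2\delta\kappa\sqrt n$. On a graph of bounded degree, $K$ is bounded in terms of the depth. The number of training instances then depends neither on $n$ nor on the equations, although it may be exponential in $K$.

The continuity in the data that underlies this result also extends Theorem 1 to discrete data, with a weaker exponent.

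**Corollary 2.** *Suppose that the $pn$ coordinates of $\xi$ are independent, with arbitrary laws on $[0,1]$. Suppose that a state of zero loss can be chosen continuously on the whole cube $[0,1]^{pn}$. Then every partition admits a $y$ with $R(y)\le4m^{1/3}(pn)^{2/3}$.*

Both statements are proved in Appendix A.5.

### 5.2 Comparison with the proxy approach

A proxy minimizes the distance to the true solution instead of the loss. In the experiments of [1], proxies had a markedly larger loss than DSSs with the same architecture. At limited depth this gap can be unbounded, even with perfect training.

**Property 3.** *Let $\Gamma$ be the disc $\{x\in\mathbb Z^2:|x|<s\}$, let $A$ be $4I$ minus its adjacency matrix, and let $\xi$ be standard Gaussian. There is an absolute $c>0$ such that, for $1\le k\le cs$, the $k$-local solver minimizing $\mathbb E\|U-A^{-1}\xi\|^2$ satisfies*
$$\mathbb E\|AU-\xi\|^2\ge c\,nk\log^2(s/k).$$

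On the same problem $L_k=O(n/k)$, and the zero state has loss $n$. At fixed depth, the loss per node of the best proxy thus diverges with the size of the mesh (proof in Appendix B.2).

### 5.3 Super-generalization

By Property 2, no single local algorithm can serve all systems. It can in two natural situations (proofs in Appendix A.6). In the first, a DSS trained on one small network transfers to large ones.

**Corollary 3.** *Consider square tori with the same residual function at every node and i.i.d. data. Let $k\ge1$, and suppose that the problem on the torus of side $2k+8$ satisfies both hypotheses and is exact. Then one DSS with $k+1$ updates has expected loss $O(\sigma^2d_U/k)$ per node on every torus whose side is a multiple of $2k+8$, when identifiers are repeated periodically.*

In the second, symmetry removes the need to learn $y$. Call an exact problem *odd* if $U^*\circ T$ is an odd map. With centered Gaussian data, this covers $F(U)=\xi$ for every odd continuous bijection $F$, and so every invertible linear system.

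**Theorem 4.** *For each integer $s\ge1$ and each $\eta>0$, there is one randomized algorithm with the following properties. A node reads only the graph, the residual functions, the data and independent random tags within distance $6s+1$. On every odd exact problem on a $\lambda$-doubling graph of any size, the expected loss per node is at most $2\lambda\sigma^2d_U/s+\eta$.*

This algorithm needs no fixed topology and no identifiers. We do not claim that a single finite set of weights implements it for all coefficients.

## 6 Conclusions and Future Work

For exact problems with Gaussian data on a fixed network of bounded degree, the worst-case loss of a statistical solver is governed by the interface number of the network. Up to constants, arbitrary continuously solvable systems are no harder than linear ones. On planar networks, the continuity hypothesis that gave $\Delta+2$ updates for uniform approximation gives $O(1/\varepsilon)$ updates for the objective on which a DSS is trained.

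These results concern existence and sample size. The networks may be very wide, and we do not prove that gradient descent finds a good $y$. The main open question is for which nonlinear systems it does.

## Broader Impact

This work is theoretical. A small mean residual allows large errors at a few nodes, so safety-critical uses such as grid operation still require each output to be checked.

## References

[1] B. Donon, Z. Liu, W. Liu, I. Guyon, A. Marot, M. Schoenauer. Deep Statistical Solvers. NeurIPS, 2020.

[2] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

[3] B. Dörich, R. Maier, L. Ullmer. Complexity bounds on neural networks for the solution of structured linear systems of equations. arXiv:2603.19043, 2026.

[4] N. Ravi. What sets the depth of a graph neural network on a power grid: topology, line weights and their arrangement. arXiv:2612.00581, 2026.

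[5] S. Shin, M. Anitescu, V. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. SIAM J. Optim., 2022.

[6] A. Hassidim, J. Kelner, H. Nguyen, K. Onak. Local graph partitions for approximation and testing. FOCS, 2009.

[7] T. Le, M. Weber. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069, 2026.

[8] M. Gromov. Isoperimetry of waists and concentration of maps. Geom. Funct. Anal., 2003.

[9] B. Klartag. Convex geometry and waist inequalities. Geom. Funct. Anal., 2017.

[10] A. Akopyan, R. Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

[11] A. Toselli, O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.

[12] M. Grote, T. Huckle. Parallel preconditioning with sparse approximate inverses. SIAM J. Sci. Comput., 1997.

[13] P. Klein, S. Plotkin, S. Rao. Excluded minors, network decomposition, and multicommodity flow. STOC, 1993.

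[14] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA, 2001.

[15] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.

[16] C. Chekuri, S. Khanna, F. B. Shepherd. Multicommodity flow, well-linked terminals, and routing problems. STOC, 2005.

[17] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields, 2015.

[18] G. Lawler. *Intersections of Random Walks*. Birkhäuser, 1991.

[19] H. Alpert, L. Guth. A family of maps with many small fibers. arXiv:1402.2856.

## A Mathematical proofs

For fixed $U$ and $C\subseteq V$, the function $(\sum_{i\in C}r_i^2)^{1/2}$ is 1-Lipschitz in $\xi_C$ for the Euclidean norm. Infima preserve this property. So $\varphi_C(y,\cdot)$, $\Phi(y,\cdot)$ and $v(\xi):=\inf_U\sqrt{\ell(U,\xi)}$ are all 1-Lipschitz, and square integrable under $\mathcal D$.

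### A.1 Proof of Property 1

*A solver with finitely many values.* Fix $\delta>0$. For each piece, choose a measurable rounding $\xi_C\mapsto\bar\xi_C$ with finitely many values and $\mathbb E\|\xi_C-\bar\xi_C\|^2\le\delta^2$. For each value $z$, store free states whose residual norm on $C$, at data $z$, is at most $\varphi_C(y,z)+\delta$.

Output $y$ on $X$, and the states stored for $\bar\xi_C$ on $C\setminus X$. This solver $S$ is $k$-local. Its residual norm on $C$ is at most
$$\varphi_C(y,\xi_C)+2\|\xi_C-\bar\xi_C\|+\delta .$$
For small $\delta$, its expected loss is below $R(y)+\eta$.

*A continuous solver.* All outputs lie in a compact box $\Omega_0\subseteq\Omega$. On $\Omega_0^n$ the loss is at most $(\mathrm{const}+\|\xi\|)^2$, which is integrable. Each $S_i$ is an almost sure limit of continuous $\Omega_0$-valued functions of the data in $\mathrm{Ball}(i,k)$. By dominated convergence we may assume that $S$ is continuous.

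*Message passing.* Color the nodes so that distinct nodes within distance $2k$ have different colors. The latent state has one coordinate for the identifier, and one slot in $\mathbb R^p$ per color. The first update writes $c_i$, and writes $\xi_i$ in the slot of the color of $i$. Each of the next $k$ updates adds the slots of the neighbors to those of $i$.

Afterwards, for $j\in\mathrm{Ball}(i,k)$, the slot of the color of $j$ at node $i$ holds $w_{ij}\xi_j$. Here $w_{ij}=((I+\mathrm{Adj})^k)_{ij}$ is a known positive constant. A continuous decoder can therefore recognize $i$ from $c_i$, recover the data in its ball, and output $S_i$.

Replace the blocks by ReLU networks converging to them locally uniformly. Clip the decoder to $\Omega_0$, which ReLU units do exactly. The outputs converge pointwise, and dominated convergence concludes. ∎

### A.2 Proof of Theorem 1

We use the following result.

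**Waist theorem** (Gromov [8]; see [9, Theorem 1.1], and [10, Theorem 4.2] for the odd case). *Let $1\le m\le q$, let $f:\mathbb R^q\to\mathbb R^m$ be continuous, and let $Z$ be standard Gaussian in $\mathbb R^q$. There is $y\in\mathbb R^m$ such that*
$$\mathbb P\big(\mathrm{dist}(Z,f^{-1}(y))\le t\big)\ge\mathbb P(\chi_m^2\le t^2)\quad\text{for all }t>0 .$$
*If $f$ is odd, one may take $y=0$.*

If $m=0$ then $\Phi=v$ and there is nothing to prove. Otherwise, add unused Gaussian coordinates so that $q\ge m$. Apply the waist theorem to
$$f(z)=U^*(T(z))_X .$$
The fiber it provides is nonempty, so $y\in\Omega^X$.

Let $z\in\mathbb R^q$ and $z'\in f^{-1}(y)$. The state $U'=U^*(T(z'))$ satisfies $U'_X=y$, so it is admissible in (2). Therefore
$$\Phi(y,T(z))\le\sqrt{\ell(U',T(z))}\le v(T(z'))+\sigma\|z-z'\|.\tag{4}$$

If the problem is exact, then $v(T(z'))=0$. Taking the infimum over $z'$ gives
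$$\Phi(y,T(Z))\le\sigma\,\mathrm{dist}(Z,f^{-1}(y)).$$
This proves the stochastic domination, and hence $R(y)\le\sigma^2m$. Property 1, applied to an optimal partition, gives (3).

In general, $v(T(z'))\le v(T(z))+\sigma\|z-z'\|$. So (4) gives
$$\Phi(y,T(Z))\le v(T(Z))+2\sigma\,\mathrm{dist}(Z,f^{-1}(y)),$$
and the triangle inequality in $L^2$ concludes. ∎

### A.3 Proof of Corollary 1

By Theorem 1 and Property 1, it suffices to find $k$ of the stated order with $\iota_k\le\varepsilon n/2$.

*Excluded minor.* By [13], such a graph has a partition into pieces of diameter at most $k$ that cuts an $O(1/k)$ fraction of the edges. It has $O(n)$ edges. Hence $\iota_k=O(n/k)$.

*Degree $D$.* Let $0<t\le1$. In the graph that remains, grow a ball until the next layer would multiply its size by at most $1+t$, remove it, and repeat. Each radius is at most $2\log n/t$. Removing a ball $C$ cuts at most $Dt|C|$ edges. Hence $\iota_k\le2Dtn$ for $k\ge4\log n/t$, and we take $t=\varepsilon/(4D)$.

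*Doubling graphs.* This case follows from the next lemma, a variant of the partition of [14]. ∎

**Lemma 1.** *Let $\Gamma$ be $\lambda$-doubling and $s\ge1$. Each node $w$ independently draws a time uniform in $[0,1]$ and a radius $h_w$ uniform in $\{1,\dots,2s\}$. Each node joins the earliest $w$ whose ball of radius $h_w$ contains it. Then the pieces have diameter at most $4s$, and each node is in the interface with probability at most $2\lambda/s$.*

*Proof.* The diameter bound is clear. Fix $i$ and let $d_w=\mathrm{dist}(i,w)$. Call $w$ *relevant* if $h_w\ge d_w-1$, and *critical* if $h_w\in\{d_w-1,d_w\}$. If the earliest relevant node is not critical, all of $\mathcal N[i]$ joins it, and $i$ is not in the interface.

Only nodes of $\mathrm{Ball}(i,2s+1)$ can be critical, each with probability at most $1/s$. Let $b=|\mathrm{Ball}(i,s)|$. The nodes of this ball are independently relevant with probability at least $1/2$. Given that $w$ is critical, it is thus the earliest relevant node with probability at most
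$$\mathbb E\,\frac1{1+\mathrm{Bin}(b-1,1/2)}\le\frac2b .$$
Summing over $w$ gives $2\lambda/s$. ∎

### A.4 Proof of Theorem 2

Write $\iota=\iota_{2k}(\Gamma)$. We may assume $\iota>0$. Call a nonempty set *small* if its diameter is at most $2k$. Let $e(S,S')$ count the edges between $S$ and $S'$, and let $e(S)=e(S,V\setminus S)$.

The proof has three steps. We find expanding weights, round them to terminals, and build the matrix. The first step uses the rounding of [15], and the second uses grouping along a spanning tree, as in [16].

**Lemma 2.** *There are weights $\rho_i\in[0,D]$ with $\rho(V)\ge\iota/2$ and $\rho(S)\le e(S)$ for every small $S$.*

*Proof.* Maximize $\rho(V)$ subject to $\rho\ge0$ and $\rho(S)\le e(S)$ for small $S$. Singletons give $\rho_i\le D$. By duality, the optimum equals $\sum_Sx_Se(S)$ for some $x\ge0$, indexed by small sets, with $\sum_{S\ni i}x_S\ge1$ for all $i$.

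Draw small sets independently, with probabilities proportional to $x_S$, and assign each node to the first set containing it. The resulting pieces are small. An edge is cut only if the first set that meets it contains exactly one endpoint. This has probability at most the total weight of the sets separating its endpoints. So the expected number of cut edges is at most $\rho(V)$. Since each cut edge creates at most two interface nodes, $\iota\le2\rho(V)$. ∎

**Lemma 3.** *There is $\Theta\subseteq V$ with $|\Theta|\ge\iota/(336D^2)$ such that*
$$|\mathcal N[S]\setminus\Theta|\ge|S|\quad\text{for every small }S.\tag{5}$$

*Proof.* Let $W=28D$. If $\rho(V)<W$, let $\Theta$ be a single node. It is large enough, because $\iota<56D$. Since $\iota>0$, no small set equals $V$. So $\mathcal N(S)\neq\emptyset$ for small $S$, and (5) holds. Assume now that $\rho(V)\ge W$.

*Grouping.* Root a spanning tree, and repeatedly detach a lowest rooted subtree of weight at least $W$. This gives $h\ge1$ disjoint subtrees, called groups. Each has weight at most $D+DW\le2DW$, and the remainder has weight less than $W$. Hence $h\ge\rho(V)/(3DW)$.

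In each group $Q$, choose a weighted centroid $t_Q$. Each component of the tree $Q-t_Q$, called a branch, then has weight at most $\rho(Q)/2$. Let $\Theta_0$ be the set of centroids.

*Pruning.* Start from $H=V\setminus\Theta_0$. While some small $S\subseteq H$ satisfies $\rho(S)>4e(S,H\setminus S)$, remove $S$ from $H$. Let $S_1,S_2,\dots$ be the removed sets. Let $e_j<\rho(S_j)/4$ be the number of edges from $S_j$ to the rest of $H$ at the time of removal.

An edge leaving $S_j$ either ends in $\Theta_0$, or is counted in $e_j$, or is counted in $e_l$ for some $l<j$. Therefore
$$\sum_j\rho(S_j)\le\sum_je(S_j)\le Dh+2\sum_je_j\le Dh+\tfrac12\sum_j\rho(S_j).$$
So the removed sets weigh at most $2Dh$. Since $\rho(\Theta_0)\le Dh$, the final $H$ satisfies $\rho(V\setminus H)\le3Dh$.

Call a group *good* if $\rho(Q\setminus H)\le6D$. At least $h/2$ groups are good. Let $\Theta$ be the set of their centroids. Then $|\Theta|\ge\rho(V)/(6DW)\ge\iota/(336D^2)$.

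*Verification of (5).* Let $S$ be small, and put $J=\mathcal N(S)\setminus\Theta_0$. Since the pruning has stopped,
$$\rho(S\cap H)\le4e(S\cap H,H\setminus S)\le4D|J|.\tag{6}$$
Consider the good groups with $t_Q\in S$. For these, $Q\cap\mathcal N(S)=Q\cap J$, because $t_Q$ is the only centroid in $Q$. At most $|J|/2$ of them contain two or more nodes of $J$.

In each of the others, at most one branch meets $\mathcal N(S)$. Every other branch is attached to $t_Q\in S$ and avoids $\mathcal N(S)$, so it lies in $S$. Hence
$$\rho(Q\cap S\cap H)\ge W/2-6D=8D .$$
By (6), there are at most $|J|/2$ such groups.

Altogether $|\Theta\cap S|\le|J|\le|\mathcal N(S)\setminus\Theta|$, which is (5). ∎

We can now prove the theorem.

*The matrix.* Let $t\in\Theta$. Every nonempty subset of $\mathrm{Ball}(t,k)$ is small. By (5) and Hall's theorem, there is an injection $\pi_t:\mathrm{Ball}(t,k)\to V\setminus\Theta$ with $\pi_t(j)\in\mathcal N[j]$.

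Consider matrices, not necessarily symmetric, supported on the diagonal and the edges of $\Gamma$. The minor with columns $\mathrm{Ball}(t,k)$ and rows $\pi_t(\mathrm{Ball}(t,k))$ is a nonzero polynomial in their entries. The strictly row diagonally dominant matrices with nonzero edge entries form a nonempty open set. So one of them, $A^0$, makes all these minors nonzero.

For each $t\in\Theta$ there is then a vector $a^t$, supported outside $\Theta$, such that
$$(A^0x)_t=\langle a^t,A^0x\rangle\quad\text{for all }x\text{ supported in }\mathrm{Ball}(t,k).$$
Obtain $A$ by multiplying the rows of $A^0$ indexed by $\Theta$ by $\delta>0$. It is still strictly diagonally dominant, hence invertible. Let $\mathbf e_t$ be the $t$-th basis vector. For $x$ as above, $Ax$ is orthogonal to $\mathbf e_t-\delta a^t$. By Cauchy–Schwarz,
$$\|Ax-\mathbf e_t\|^2\ge\frac1{1+\delta^2\|a^t\|^2}.\tag{7}$$

*Arbitrary solvers.* Let $U$ be $k$-local with finite expected loss. It is square integrable, since $A$ is invertible. Put $x^t=\mathbb E[\xi_tU]$. By independence, $x^t$ is supported in $\mathrm{Ball}(t,k)$. The $\xi_t$ are orthonormal in $L^2$, so Bessel's inequality gives
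$$\mathbb E\|AU-\xi\|^2\ge\sum_{t\in\Theta}\|Ax^t-\mathbf e_t\|^2 .$$
The terms on the right are the column residuals of a sparse approximate inverse [12]. By (7), their sum is at least $\iota/(400D^2)$ when $\delta$ is small enough. The upper bound in the theorem is (3). ∎

### A.5 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let $\mu_C$ be the law of $\xi_C$ and $\hat\mu_C$ its empirical law. Let $W_2$ be the quadratic Wasserstein distance. Since $\varphi_C(y,\cdot)$ is 1-Lipschitz, its norms in $L^2(\mu_C)$ and $L^2(\hat\mu_C)$ differ by at most $W_2(\mu_C,\hat\mu_C)$. By (2) and the triangle inequality,
$$\sup_y\Big|\sqrt{R(y)}-\sqrt{\hat R(y)}\Big|^2\le\sum_CW_2(\mu_C,\hat\mu_C)^2 .\tag{8}$$
It follows from [17, Theorem 1] that there is a sequence $\omega_N\to0$, depending only on $pK$, such that
$$\mathbb E\,W_2(\mu_C,\hat\mu_C)^2\le\omega_N\big(\mathbb E\|\xi_C-\mathbb E\xi_C\|^4\big)^{1/2}.$$
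By Minkowski's inequality, the right side is at most $\omega_N\kappa^2|C|$. So the sum in (8) has expectation at most $\omega_N\kappa^2n$. Markov's inequality concludes as soon as $\omega_N\le\delta^3$. ∎

*Proof of Corollary 2.* We may assume $m\ge1$. Write each coordinate as $\tau(Z)$, with $Z$ standard Gaussian and $\tau:\mathbb R\to[0,1]$ nondecreasing. The function
$$\tau_\delta(z)=\frac1\delta\int_0^\delta\tau(z+u)\,du$$
takes values in $[0,1]$ and is $1/\delta$-Lipschitz. Moreover $0\le\tau_\delta-\tau\le1$ and $\int(\tau_\delta-\tau)\le\delta/2$. So $\mathbb E(\tau_\delta(Z)-\tau(Z))^2\le\delta$.

Apply Theorem 1 to the smoothed data. Since $\Phi(y,\cdot)$ is 1-Lipschitz, the original data satisfy
$$\sqrt{R(y)}\le\sqrt m/\delta+\sqrt{\delta pn}.$$
Take $\delta=(m/(pn))^{1/3}$. ∎

### A.6 Proofs of Corollary 3 and Theorem 4

*Proof of Corollary 3.* Cut the small torus into a bounded number of rectangles of diameter at most $k$. The interface is an $O(1/k)$ fraction of the nodes. Theorem 1 and Property 1 give a DSS with the stated loss on this torus.

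The residual of its output at a node depends only on the ball of radius $k+2$. The projection from a larger torus maps each such ball isomorphically onto a ball of the small torus. It preserves the identifiers and the law of the data, and all its fibers have the same size. So the expected loss per node is the same on both tori. ∎

*Proof of Theorem 4.* Draw the partition of Lemma 1, independently of the data. Within distance $6s+1$, a node can determine its piece and the pieces of all neighbors of that piece.

Interface nodes output $0$, which lies in $\Omega$ because $U^*(T(0))=0$. In each piece $C$, order the nodes by their times. From a fixed dense sequence of free states, select the first whose loss on $C$ is at most $\varphi_C(0,\xi_C)^2+\eta$. All nodes of $C$ make the same selection.

Given the partition, the map $f$ of Appendix A.2 is odd, so that proof applies with $y=0$. The conditional expected loss is at most $\sigma^2d_U|X|+\eta n$. Lemma 1 gives $\mathbb E|X|\le2\lambda n/s$. ∎

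## B Counterexamples

### B.1 Proof of Property 2

Below, $\|\cdot\|_2$ is the $L^2$ norm of a random variable, and $M\to\infty$ with $n$ fixed.

*Item 1.* Let $\gamma:\mathbb R\to[-1,1]^n$ be a continuous periodic surjection, obtained from a Peano curve. Put
$$\ell=\sum_i(\gamma_i(U_i)-\xi_i)^2+M^2\sum_{i\ge2}(U_i-U_{i-1})^2 .$$
For every instance, some state with all $U_i$ equal has zero loss.

Suppose that a $k$-local solver has expected loss at most $n/3$. Then $\|U_i-U_j\|_2\le n/M$ for all $i,j$. The outputs $U_1$ and $U_n$ are independent. By Fubini's theorem, some constant $t$ satisfies $\|U_1-t\|_2\le n/M$, and so $\|U_i-t\|_2\le2n/M$ for all $i$.

As $\gamma$ is bounded and uniformly continuous, $\|\gamma_i(U_i)-\gamma_i(t)\|_2\to0$ uniformly over such solvers. Since $\mathbb E(\gamma_i(t)-\xi_i)^2\ge1/3$, the expected loss is at least $(1-o(1))n/3$.

*Item 2.* Let $U_i=(w_i,u_i)\in[-1,1]^2$. For $a=\pm1$, put
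$$\ell_a=\sum_i(w_iu_i-\xi_i)^2+M^2\sum_{i\ge2}(w_i-w_{i-1})^2+M^2\min(0,aw_1)^2 .$$
Both problems are exact, with solutions $w_i=a$ and $u_i=a\xi_i$.

Suppose that the algorithm has expected loss at most $n/3$ on both. On problem $a$, we have $\|w_i-w_j\|_2\le n/M$ and $\|\min(0,aw_n)\|_2\le2n/M$. The law of $w_n$ is the same for both signs, so $\|w_n\|_2\le4n/M$. Hence $\|w_iu_i\|_2\le5n/M$ for all $i$, and both expected losses are at least $(1-o(1))n/3$. ∎

### B.2 Proof of Property 3

Let $g=A^{-1}$, which has nonnegative entries. The best proxy is the conditional expectation
$$U_x=\sum_{v\in\mathrm{Ball}(x,k)}g_{xv}\xi_v .$$
Its expected loss is $\sum_v\|Ag^v-\mathbf e_v\|^2$, where $g^v$ is column $v$ of $g$, set to zero outside $\mathrm{Ball}(v,k)$.

The matrix $4g$ is the Green function of simple random walk killed on leaving the disc. For a disc of radius $t$ centered at $v$, this Green function at a point $w\ne v$ of the disc equals $\frac2\pi\log(t/|w-v|)+O(1)$ [18, Proposition 1.6.7].

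Take $|v|<s/2$ and $k\le cs$, with $c$ small. By monotonicity in the domain, every $w$ at graph distance $k$ from $v$ satisfies $g_{wv}\ge c'\log(s/k)$, with $c'>0$ absolute. Each of the $4(k+1)$ nodes $x$ at distance $k+1$ from $v$ has such a neighbor $w$, and has $g^v_x=0$. So $|(Ag^v)_x|\ge c'\log(s/k)$.

Summing the squares over these $x$, and over the constant fraction of nodes with $|v|<s/2$, proves the claim. ∎
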